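# A Dichotomy for Queue Length Regret in Single-Hop Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a single-hop wireless network whose transmissions interfere according to a known conflict graph. Arrivals and channels are independent Bernoulli processes with unknown rates in $[0,1]$. Queue length regret is the expected extra backlog that a learning policy accumulates over $T$ time slots, relative to the best controller that knows the rates. For one link, Stahlbuhk, Shrader and Modiano showed that probing the channels while the queue is empty gives $O(1)$ regret. We determine the graphs to which this extends. A policy with $O(1)$ regret on every stabilizable instance exists if and only if the conflict graph is a disjoint union of cliques. On any other graph, one policy achieves $o(\sqrt T)$ on every stabilizable instance, and this cannot be improved. For every policy and every $g(T)=o(\sqrt T)$, there is a fixed stabilizable instance on which the regret exceeds $g(T)$ infinitely often. This holds even if every channel is observed and only one arrival rate is unknown. For two links that share two channels, such instances form a residual subset of an open set of rates.

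## I. Introduction

Consider several transmitter/receiver pairs, or links, that operate in the same area. Each link has a queue of packets and some channels on which it can send them. Certain transmissions interfere with each other, and a conflict graph records which ones. In each time slot, a controller selects a conflict-free set of transmissions and is told which of them succeeded. It knows neither the arrival rates nor the success probabilities. Its *queue length regret* $R^\pi(T)$ is its expected backlog summed over $T$ slots, less that of the best controller that knows these rates.

For one link, Stahlbuhk, Shrader and Modiano [1] proved that a single policy has $R^\pi(T)=O(1)$ on every stabilizable instance with a unique best channel. A stable queue is often empty, and probing a channel is then free. The logarithmic cost of bandit learning [2] therefore disappears.

A stable network is also empty for a positive fraction of the time, so one might expect the same conclusion there. Failing that, one might expect the $O(\log T)$ regret per instance that is available in finite Markov decision processes [3], [4]. We show that both expectations are wrong in general, and we identify the networks in which they are right.

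- If the conflict graph is a disjoint union of cliques, one policy has $O(1)$ regret on every stabilizable instance.
- For every other graph, every policy and every $g(T)=o(\sqrt T)$, some fixed stabilizable instance has $\limsup_T R^\pi(T)/g(T)=\infty$. The case of two links and two shared channels is already of this kind.
- For every graph, one policy has $o(\sqrt T)$ regret on every stabilizable instance, so the lower bound is tight.

The lower bound does not come from the cost of exploration, and it holds when all channels are observed for free. When interference is not transitive, the controller may have to choose between serving packets quickly now and keeping the queues balanced for later. The best choice changes across a switching curve, which moves with the rates and passes through a new state after arbitrarily small changes in them. We prove that two actions are tied at a dense set of rates, and that the difference between their values crosses zero with positive slope at these ties. Each such tie forces regret of order $\sqrt T$ on a nearby instance. A category argument then gives one instance that is hard at infinitely many horizons.

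Earlier bounds of constant or polylogarithmic order for several queues either assume a simple optimal rule or compare with a heuristic. The switch model of [5] assumes that different queues have different best servers. In [6], constant regret is proved against the $c\mu$ rule, which is optimal for one server but can be unstable for several. The recent work [7] extends the single-link theorem to bounded arrivals and services. The closest indication of our phenomenon appears in [8]. There, a dispatcher disagrees with shortest-expected-delay routing only finitely often when the service rates are rational, and the authors note that their argument fails at irrational rates. For general networks, [9] bounds the transient backlog of learning versions of max-weight scheduling [10], and [11] obtains $\tilde O(\sqrt T)$ Bayesian regret under ergodicity assumptions. We know of no earlier result that rules out logarithmic regret on fixed stabilizable instances of this scheduling problem.

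Several of our tools are borrowed. The policy uses the empty-slot probes and growing time-outs of [1]. Rate-dependent switching lines are familiar from fluid models [12], [13], although a fluid limit does not reveal the slope at an individual tie. One step adapts Berry's recursion for two-armed bandits [14]. Topological obstructions to inference appear in [15], and classifications of per-instance learning rates appear in [16].

Our results concern growth in $T$, and three limits on their scope should be kept in mind. The fixed-instance lower bound holds along a subsequence of horizons, as in the definition of $\Omega(\cdot)$ in [1]. The hard instances are typical in the sense of Baire category within the families we construct, and we do not claim that they have positive Lebesgue measure. For a general graph these families may set some rates to $0$ or $1$, while for shared channels we obtain an open set.

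Section II gives the model. Section III proves the upper bounds and Section IV proves the lower bounds. Section V concludes, and the appendices contain the proofs of the lemmas.

## II. Problem Setup

### A. Problem Description

There are $M$ links and $N$ servers. A server represents one link transmitting on one of its channels, and every link has at least one server. The *conflict graph* $G$ has the servers as its vertices, and any two servers of the same link are adjacent. A *schedule* is an independent set of $G$.

In slot $t=0,1,\dots$, link $\ell$ receives $A_\ell(t)\sim\mathrm{Bernoulli}(\lambda_\ell)$ packets, and server $i$ can offer $D^i(t)\sim\mathrm{Bernoulli}(\mu_i)$ units of service. All these variables are independent. The controller picks a schedule $u(t)$ before seeing the variables of slot $t$. Let $D_\ell(t)$ be the service offered by the scheduled server of link $\ell$, or $0$ if there is none. The backlog vector starts at $Q(0)=0$ and obeys

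$$Q(t+1)=(Q(t)-D(t))^+ +A(t).\tag{1}$$

After each slot the controller observes the arrivals and the outcomes of the scheduled servers, including those whose queues are empty. A policy $\pi$ is a possibly randomized map from past observations to schedules.

An instance is a vector $\theta=(\vec\lambda,\vec\mu)\in[0,1]^{M+N}$. It is *stabilizable* if some distribution over schedules offers each link $\ell$ a mean service strictly above $\lambda_\ell$. Let $\mathcal P$ be the set of stabilizable instances. Writing $|x|=\sum_\ell|x_\ell|$, we define

$$R^\pi_\theta(T)\triangleq E^\pi_\theta\sum_{t<T}|Q(t)|-\mathrm{OPT}_\theta(T),\qquad \mathrm{OPT}_\theta(T)\triangleq\min_{\pi'}E^{\pi'}_\theta\sum_{t<T}|Q(t)|.$$

For $M=1$ this is the regret of [1].

We call $G$ a *union of cliques* if each of its connected components is complete. Examples are a single link, and a collection of isolated cells that each allow one transmission at a time. In the *shared-channel network*, every link may use every channel, and two servers conflict when they have a link or a channel in common. With at least two links and two channels, this graph is not a union of cliques.

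### B. Analyzing Queue Length Regret

The optimal controller of a network is rarely explicit, so we work with dynamic programming. Let $P_u$ be the transition operator of (1) under schedule $u$. Let $\mathbf e_\ell$ be a unit vector, $\langle x\rangle\triangleq1+|x|$, and $\tau\triangleq\min\{t\ge1:Q(t)=0\}$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $G$ and on the instances under discussion, but not on $T$, the state or the policy.

For $\beta\in(0,1]$, value iteration is

$$V^\beta_0=0,\qquad V^\beta_{n+1}(x)=|x|+\beta\min_uP_uV^\beta_n(x).\tag{2}$$

These functions are increasing in $x$, and $\mathrm{OPT}_\theta(T)=V^1_T(0)$. For $\beta<1$, let $V^\beta=\lim_nV_n^\beta$. A *rule* is a map from states to schedules. The next lemma is proved in Appendix A.

**Lemma 1.** *For $\theta\in\mathcal P$, the limit $h_\theta=\lim_{\beta\uparrow1}(V^\beta-V^\beta(0))$ exists. For a constant $J_\theta$ it satisfies*

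$$h_\theta(x)=|x|-J_\theta+\min_uP_uh_\theta(x).\tag{3}$$

*Call a rule optimal for $\theta$ if it attains this minimum at every state. Each $\theta\in\mathcal P$ has a relative neighborhood $U\subset\mathcal P$ such that the following hold uniformly over $\theta',\theta''\in U$.*

*(a) $c|x|^2-C\le h_{\theta'}(x)\le C\langle x\rangle^2$ and $1\le h_{\theta'}(x+\mathbf e_\ell)-h_{\theta'}(x)\le C\langle x\rangle$.*

*(b) If a rule optimal for $\theta''$ is run on instance $\theta'$ from state $x$, then $Ee^{c\tau}\le Ce^{C|x|}$. In particular, $E\tau\le C\langle x\rangle$.*

*(c) $|J_{\theta'}-J_{\theta''}|\le C|\theta'-\theta''|$ and $|h_{\theta'}(x)-h_{\theta''}(x)|\le C|\theta'-\theta''|\langle x\rangle^2$.*

Define the *gap* of schedule $u$ at state $x$ by

$$\Delta_\theta(x,u)\triangleq|x|-J_\theta+P_uh_\theta(x)-h_\theta(x).$$

It lies between $0$ and $C\langle x\rangle$. It vanishes at $x=0$, which expresses that probing an empty network is free. Summing over time gives, for every policy,

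$$E\sum_{t<T}|Q(t)|=TJ_\theta+E\sum_{t<T}\Delta_\theta(Q(t),u(t))-Eh_\theta(Q(T)).\tag{4}$$

Applied to an optimal rule, this shows that $\mathrm{OPT}_\theta(T)\le TJ_\theta$. For an arbitrary policy the last term of (4) can be large. Appendix B removes it by flattening $h_\theta$ at large backlogs.

**Lemma 2.** *Fix $K$. For all sufficiently large $T$, locally uniformly in $\theta\in\mathcal P$, every nonanticipating controller satisfies*

$$E\sum_{t<T}|Q(t)|\ge TJ_\theta+\frac12E\sum_{t<T}\Delta_\theta(Q(t),u(t))\mathbf 1\{|Q(t)|\le K\}-C\log^2T.$$

Thus $\mathrm{OPT}_\theta(T)$, $TJ_\theta$ and the cost of an optimal rule agree to within $O(\log^2T)$. In particular, our lower bounds do not depend on the benchmark knowing the horizon.

## III. Regret of a Probing Policy

This section proves the achievability half of the dichotomy.

**Theorem 1.** *For every conflict graph there is a policy $\pi_1$ such that $R^{\pi_1}_\theta(T)=o(\sqrt T)$ for each $\theta\in\mathcal P$. If $G$ is a union of cliques, then $R^{\pi_1}_\theta(T)=O(1)$ for each $\theta\in\mathcal P$.*

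In a union of cliques, call a schedule *greedy* if it selects in each clique a fastest server among those whose queues are nonempty. The following consequence of the $c\mu$ theorem is derived in Appendix C.

**Lemma 3.** *If $G$ is a union of cliques and $\theta\in\mathcal P$, then every greedy schedule has zero gap, and $\mathrm{OPT}_\theta(T)\ge TJ_\theta-C$.*

We attach a rule $\phi[\theta]$ to every rate vector. In a union of cliques it is a greedy rule. In other graphs it is an optimal rule if $\theta\in\mathcal P$, and is arbitrary otherwise. We do not address the cost of computing it in those graphs. Define *cycle $p$* to begin in the $p$th slot in which all queues are empty, and to end just before the next such slot.

> **Policy $\pi_1$ in cycle $p$.** Stop as soon as the cycle ends.
>
> 1. In the first slot, schedule server $1+(p\bmod N)$ alone. Record its outcome and the arrivals.
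> 2. For the next $p$ slots, follow $\phi[\hat\theta_p]$. Here $\hat\theta_p$ consists of the sample means recorded in step 1 of earlier cycles, with $0$ for a missing mean.
> 3. If the cycle is still running, declare a *time-out* and repeat the following stage. Let $n$ be the current age of the cycle. Schedule each server alone for $n$ slots, form an estimate from these $Nn$ slots only, and follow its rule for $n^2$ slots.

Let $Z(p)$ be the sum of the gaps incurred in cycle $p$. The estimation error in that cycle is of order $p^{-1/2}$, and so are the gaps it causes. Moreover, an accurate estimate causes no gap at all in a large finite set of states. These two observations lead to the next lemma, proved in Appendix D.

**Lemma 4.** *For each $\theta\in\mathcal P$, all cycles are almost surely finite and $EZ(p)=o(p^{-1/2})$. If $G$ is a union of cliques, then $EZ(p)\le Ce^{-cp}$.*

*Proof of Theorem 1.* The first $T$ slots lie within the first $T$ cycles, and $h_\theta\ge0$. By (4),

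$$R^{\pi_1}_\theta(T)\le\sum_{p\le T}EZ(p)+TJ_\theta-\mathrm{OPT}_\theta(T).$$

Lemmas 2 and 4 make the right side $o(\sqrt T)$. For a union of cliques, Lemmas 3 and 4 make it $O(1)$. ∎

## IV. Regret When Interference Is Not Transitive

In this section a policy may observe the past outcomes of all servers, and may also depend on $T$. A set is *residual* if it contains a countable intersection of dense open sets. By Baire's theorem, a residual subset of an open interval or of an open Euclidean set is dense in it.

**Theorem 2.** *Suppose $G$ is not a union of cliques. There is an open line segment $\mathcal H\subset\mathcal P$, along which only one arrival rate varies, with the following properties.*

*(i) For every nonempty relatively open $\mathcal U\subset\mathcal H$ there is $c>0$ such that, for all sufficiently large $T$,*
$$\inf_\pi\sup_{\theta\in\mathcal U}R^\pi_\theta(T)\ge c\sqrt T.$$

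*(ii) For every policy $\pi$ and every positive function $g(T)=o(\sqrt T)$, the instances with*
$$\limsup_{T\to\infty}R^\pi_\theta(T)/g(T)=\infty$$
*form a residual subset of $\mathcal H$.*

**Theorem 3.** *In a shared-channel network with $M\ge2$ links and at least $M$ channels, (i) and (ii) hold for a nonempty open set $\mathcal H\subset\mathcal P\cap(0,1)^{M+N}$.*

Property (i) says that knowing the rates in advance to any fixed precision does not remove the $\sqrt T$ worst case. Theorems 1 and 2 together give our main result.

**Corollary 1.** *For a conflict graph $G$, the following are equivalent.*

1. *$G$ is a union of cliques.*
2. *Some policy has $O(1)$ regret on each $\theta\in\mathcal P$.*
3. *Some policy has $O(\log T)$ regret on each $\theta\in\mathcal P$.*
4. *For some positive $g(T)=o(\sqrt T)$, some policy has $O(g(T))$ regret on each $\theta\in\mathcal P$.*

We first find dense ties in a system with two queues. We then embed that system in the networks, and finally convert the ties into regret.

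### A. Two Queues and Two Actions

The *core system* has two queues that obey (1), and two actions, $\mathsf S$ (share) and $\mathsf F$ (fast). Each action fixes a law for $D\in\{0,1\}^2$, whose coordinates may be dependent. The proof of Lemma 1 covers this system as well.

**Assumption 1.** *The mean service is $(a_1,a_2)$ under $\mathsf S$ and $(a_1+\alpha_1,a_2-\alpha_2)$ under $\mathsf F$, where $\alpha_1>\alpha_2>0$. The arrival rates satisfy $0<\lambda_\ell<a_\ell$. Under both actions, $D=(0,0)$ has positive probability.*

Action $\mathsf S$ stabilizes both queues, while $\mathsf F$ offers $\kappa\triangleq\alpha_1-\alpha_2$ more service in total. We vary $s\triangleq\lambda_2$ over a compact interval $I\subset(0,a_2)$ of positive length and keep everything else fixed. Constants are uniform over $I$, and we often omit the subscript $s$. Let

$$f_s(x)\triangleq\Delta_s(x,\mathsf F)-\Delta_s(x,\mathsf S).$$

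**Proposition 1.** *Under Assumption 1, for every such $I$ and every $K$, there are a state $x$ with $x_1,x_2\ge K$, an interior point $s_0$ of $I$, and $b>0$ such that, for all small $r>0$,*
$$f_{s_0+r}(x)\ge br,\qquad f_{s_0-r}(x)\le-br.$$

To prove this, we compare $h$ with the value of always using $\mathsf S$. Put $\epsilon_\ell=a_\ell-\lambda_\ell$ and

$$h^{\mathsf S}(x)=\sum_\ell\frac{x_\ell(x_\ell+1-2\lambda_\ell)}{2\epsilon_\ell},\qquad J^{\mathsf S}=\sum_\ell\frac{\lambda_\ell(1-\lambda_\ell)}{\epsilon_\ell}.$$

For an action $u$ with mean service $(m_1,m_2)$, direct calculation gives

$$P_uh^{\mathsf S}(x)=J^{\mathsf S}+\sum_\ell\frac{x_\ell(x_\ell+1)/2-m_\ell x_\ell}{\epsilon_\ell}.$$

Let $\eta=J^{\mathsf S}-J$, and define

$$w(x)\triangleq h(x)-h^{\mathsf S}(x)-\frac{\eta x_2}{\epsilon_2},\qquad z(x)\triangleq\frac{\alpha_2(x_2+\eta)}{\epsilon_2}-\frac{\alpha_1x_1}{\epsilon_1}.$$

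Substitution shows that, for $x_2\ge1$,

$$\Delta(x,\mathsf S)=P_{\mathsf S}w(x)-w(x),\qquad\Delta(x,\mathsf F)=z(x)+P_{\mathsf F}w(x)-w(x).\tag{5}$$

By Lemma 1(c), $z_s(x)$ is Lipschitz in $s$, and almost everywhere

$$\partial_sz_s(x)=\alpha_2x_2/\epsilon_2^2+O(1).\tag{6}$$

Away from the axes, $z$ drifts upward under both actions. A trajectory that starts near the line $z=0$ therefore has few chances to gain from $\mathsf F$ before the queues become short. This keeps $w$ bounded along the whole line (Appendix E).

**Lemma 5.** *There is $\delta_0>0$ such that $|w|\le C_\delta(1+e^{-\delta z})$ for each $\delta\in(0,\delta_0]$. Consequently, there is $K_0>0$ such that $f(x)>0$ whenever $x_2\ge1$ and $z(x)\ge K_0$.*

On the other side of the line, each slot by which $\mathsf F$ is postponed costs $\kappa$ (Appendix F).

**Lemma 6.** *There is $K_1\ge K_0$ such that $f(x)<0$ whenever $z(x)=-K_1$ and $x_2$ is sufficiently large.*

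A sign change alone is not enough, since errors near a flat crossing would cost very little. The derivative of $f$ is governed by the number of *additional* uses of $\mathsf F$ that result from choosing $\mathsf F$ first. A controller that declines $\mathsf F$ now might simply use it later, so this number could be close to zero. A coupling in Appendix G shows that it is not.

**Lemma 7.** *There are $c,L_0>0$ such that, for almost every $s\in I$, we have $\partial_sf_s(x)\ge cx_2$ whenever $x_2\ge L_0$ and $|z_s(x)|\le K_1$.*

*Proof of Proposition 1.* Take $s^*$ in the interior of $I$. For large $L$, let $x_2=L$ and $x_1=\lfloor\alpha_2\epsilon_1L/(\alpha_1(a_2-s^*))\rfloor$. Both coordinates exceed $K$, and $|z_{s^*}(x)|\le C$.

By (6), $z_s(x)$ increases from $-K_1$ to $K_1$ on an interval $[s_-,s_+]$ within $O(1/L)$ of $s^*$. Lemmas 5 and 6 give $f_{s_-}(x)<0<f_{s_+}(x)$. The function $s\mapsto f_s(x)$ is Lipschitz, and by Lemma 7 its derivative is at least $cL$ almost everywhere on this interval. Let $s_0$ be its zero and take $b=cL$. ∎

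### B. General Conflict Graphs

A graph that is not a union of cliques contains an induced path $v_1-v_2-v_3$. The servers $v_1$ and $v_3$ are not adjacent, so they belong to different links. There are two cases. In both, every other server of a link that meets the path has rate $0$. Every link that does not meet the path has arrival rate $0$ and service rates $1/2$.

**Family A.** Suppose $v_2$ shares a link with an endpoint. After relabeling, $v_1$ and $v_2$ belong to link 1, and $v_3$ belongs to link 2. Set
$$(\mu_{v_1},\mu_{v_2},\mu_{v_3})=(\tfrac14,\tfrac34,\tfrac14),\qquad\lambda_1=\tfrac18,\qquad\lambda_2\in(0,\tfrac14).$$

**Family B.** Otherwise, let $v_\ell$ belong to link $\ell$ for $\ell=1,2,3$. Set
$$(\mu_{v_1},\mu_{v_2},\mu_{v_3})=(\tfrac12,\tfrac14,1),\qquad\lambda_1=\tfrac1{40},\qquad\lambda_3=\tfrac12,\qquad\lambda_2\in(0,\tfrac18).$$

Family A is stabilized by using $\{v_1,v_3\}$ almost all the time. Family B is stabilized by using $\{v_1,v_3\}$ slightly more than half the time and $\{v_2\}$ slightly less than half. In each case a small remainder goes to the other links.

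For Theorem 3, write $\mu_{\ell j}$ for the rate of link $\ell$ on channel $j$.

**Family C.** All rates lie in $(0,1)$. For links 1 and 2, channel 1 is strictly best and channel 2 is strictly second best. Their rates satisfy
$$\mu_{11}-\mu_{12}>\mu_{21}-\mu_{22},\qquad\lambda_1<\mu_{12},\qquad\lambda_2<\mu_{21}.$$
For $\ell\ge3$, channel $\ell$ is strictly best for link $\ell$, and $\lambda_\ell<\mu_{\ell\ell}$.

This is a nonempty open set. It is stabilized by giving channel 2 to link 1, channel 1 to link 2, and channel $\ell$ to each other link $\ell$.

In Families A and C, two schedules dominate all others and act as $\mathsf F$ and $\mathsf S$. In Family B, link 3 turns out to have priority, and the choice arises in the slots that it leaves free. Appendix H gives the details.

**Lemma 8.** *Fix an instance in one of the three families and vary only $\lambda_2$. There is a core system satisfying Assumption 1 with the same $\lambda_1,\lambda_2$, and a division of the schedules into types $\mathsf F$ and $\mathsf S$, with the following properties.*

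*(a) The service laws of the core system and the types do not depend on $\lambda_2$.*

*(b) At every reachable state $q$, with $q_3=0$ in Family B, we have $\Delta(q,u)\ge f(q_1,q_2)$ for $u$ of type $\mathsf F$ and $\Delta(q,u)\ge-f(q_1,q_2)$ for $u$ of type $\mathsf S$.*

*(c) In Family B, at every reachable state with $q_3\ge1$, each schedule that omits $v_3$ has gap at least $1/2$.*

### C. From Ties to Regret

The last step combines a two-point testing argument [17] with Baire's theorem.

*Proof of Theorems 2 and 3.* Let $\mathcal H$ be the appropriate family.

(i) Choose a compact segment in $\mathcal U$ along which only $\lambda_2$ varies. Let $K\ge4(1+\max J_\theta)$ be an integer, where the maximum is over the segment. Take $x,s_0,b$ from Proposition 1. Let $\theta^\pm$ be the instances with $\lambda_2=s_0\pm r$, where $r=\rho/\sqrt T$ and $\rho$ is a small constant chosen below. Subscripts $\pm$ refer to these instances.

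Put $n=|x|$. Call slot $t$ *critical* if $|Q(t)|\le K+n$ and at least one of $\Delta_\pm(Q(t),u(t))$ is $br$ or more. We claim that no policy can avoid critical slots while its queues are short.

Suppose $|Q(t)|\le K$. With conditional probability at least $c$, all of the following happen in the next $n$ slots:

- every server of links 1 and 2 fails in every slot;
- link $\ell\in\{1,2\}$ receives exactly $x_\ell-Q_\ell(t)$ packets;
- no other link receives a packet.

On this event the backlog stays at most $K+n$, and $(Q_1,Q_2)(t+n)=x$. In Families A and C, slot $t+n$ is critical by Lemma 8(b). In Family B, either $Q_3(t+n)=0$ and the same conclusion holds, or the policy omitted $v_3$ in a slot with $Q_3\ge1$. For large $T$, that slot is critical by Lemma 8(c). This proves the claim.

If $R_+^\pi(T)\ge T$ we are done. Otherwise $E_+\sum_{t<T}|Q(t)|\le(J_++1)T$, so the expected number of slots with $|Q(t)|\le K$ is at least $3T/4$. The expected number of critical slots before $T$ is then at least

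$$c\,\frac{3T/4-n}{n+1}\ge c_1T,$$

where $c_1>0$ depends on neither $\rho$ nor the policy.

The laws of all arrivals and services in the first $T$ slots under $\theta^+$ and $\theta^-$ have relative entropy at most $CTr^2=C\rho^2$. By Pinsker's inequality, we can fix $\rho$ so that their total variation distance is at most $c_1/2$.

Let $Y_\pm$ count the slots $t<T$ with $|Q(t)|\le K+n$ and $\Delta_\pm(Q(t),u(t))\ge br$. Every critical slot is counted at least once, and $0\le Y_-\le T$. Hence

$$E_+Y_++E_-Y_-\ge E_+(Y_++Y_-)-c_1T/2\ge c_1T/2.$$

Lemma 2 and $\mathrm{OPT}_\theta(T)\le TJ_\theta$ now give

$$R^\pi_+(T)+R^\pi_-(T)\ge\tfrac14\,b\rho c_1\sqrt T-C\log^2T,$$

which proves (i).

(ii) For fixed $\pi$ and $T$, the expected cost is a polynomial in $\theta$, and $\mathrm{OPT}_\theta(T)$ is continuous by (2). So each set

$$\mathcal B_k=\{\theta\in\mathcal H:R^\pi_\theta(T)\le kg(T)\text{ for all }T\ge k\}$$

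is closed in $\mathcal H$. By (i) and $g(T)=o(\sqrt T)$, it has empty interior in $\mathcal H$. The complement of $\bigcup_k\mathcal B_k$ is therefore residual, and every instance in it has $\limsup_TR^\pi_\theta(T)/g(T)=\infty$. ∎

## V. Conclusion

In single-hop Bernoulli networks with pairwise conflicts, the bounded regret theorem of [1] extends to all stabilizable instances exactly when the conflict graph is a union of cliques. On every other graph, the best guarantee that holds on each stabilizable instance is $o(\sqrt T)$, and no fixed smaller rate can replace it. Empty slots still make observations free in those networks. The obstacle is that, throughout the hard families, no fixed precision in the rates determines the optimal rule.

Two questions remain. One is whether every graph that is not a union of cliques has an open hard family, as the shared-channel networks of Theorem 3 do. The other is how the classification changes for multi-hop traffic or for constraints that are not pairwise.

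## Appendix A: Proof of Lemma 1

We use the vanishing discount method [18]. The only property of the actions that we need is that each fixes a law for $D\in\{0,1\}^M$ that is Lipschitz in $\theta$ in total variation.

*Two drift facts* (see [19]). Consider a chain with kernel $P$ and a finite set $\mathcal K$, from each state of which $\tau$ is at most a constant with probability at least $c$. The number $Y$ of visits to $\mathcal K$ before $\tau$ has a geometric tail.

- If $W,\psi\ge0$ and $PW\le W-\psi+C\mathbf 1_{\mathcal K}$, then summation gives $E_x\sum_{t<\tau}\psi(Q(t))\le W(x)+C$.
- If $W\ge1$ and $PW\le(1-c)W+C\mathbf 1_{\mathcal K}$, then $E_x[(1-c)^{-\tau}B^{-Y}]\le W(x)$ for a constant $B$. Hölder's inequality gives $E_xe^{c'\tau}\le CW(x)$ for some $c'>0$.

The resulting constants depend only on those in the hypotheses.

*Stopping.* The backlog falls by at most $M$ per slot, so $\sum_{t=n}^{\tau-1}\langle Q(t)\rangle\ge c\langle Q(n)\rangle^2$ on $\{\tau>n\}$. If $E\sum_{t<\tau}\langle Q(t)\rangle<\infty$, it follows that $E[\langle Q(n)\rangle^2;\tau>n]\to0$. One-step relations for functions of quadratic growth, with running costs of linear growth, may then be iterated up to any stopping time that is at most $\tau$. If $\tau$ has an exponential moment, any polynomial growth is allowed. We use this throughout.

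*Existence.* On a neighborhood $U$ of $\theta$, one fixed mixture of schedules offers each link service at rate at least $\lambda_\ell+\epsilon$, for some $\epsilon>0$. Under this mixture, $\sum_\ell x_\ell^2$ has drift at most $-2\epsilon|x|+C$. In a nonzero state, a departure and no arrival occur together with probability at least $\epsilon^{M+1}$. The first drift fact gives $E_x\sum_{t<\tau}\langle Q(t)\rangle\le C\langle x\rangle^2$.

Following the mixture until $\tau$ shows that $h^\beta\triangleq V^\beta-V^\beta(0)\le C\langle x\rangle^2$. Monotonicity and (2) give $h^\beta(x+\mathbf e_\ell)-h^\beta(x)\ge1$. Also, $(1-\beta)V^\beta(0)=\beta P_uh^\beta(0)\le C$. A subsequence $\beta\uparrow1$ therefore yields a solution $(J,h)$ of (3) with these bounds. Iterating (3) for $n=\lfloor|x|/(2M)\rfloor$ slots gives $h(x)\ge n(|x|/2-J)\ge c|x|^2-C$.

*Increments.* An optimal rule $\phi$ satisfies $P_\phi h=h-|x|+J$. By concavity, $\sqrt{1+h}$ has drift at most $-c$ outside a finite set.

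On any bounded set, a slot with departures lowers $Eh(x+A)$ by an amount between $1$ and a constant. In a nonzero state, some action causes a departure with probability at least $\epsilon$. The minimizing action must therefore cause one with probability bounded below on that set. The first drift fact now gives $E_x\tau\le C\langle x\rangle$ and $E_x\sum_{t<\tau}\langle Q(t)\rangle\le C\langle x\rangle^2$ under $\phi$.

Let a system started at $x+\mathbf e_\ell$ copy the actions of the optimal system started at $x$ until the latter's time $\tau$. It holds at most one extra packet. Hence $h(x+\mathbf e_\ell)\le h(x)+E_x\tau+h(\mathbf e_\ell)$, which completes (a).

*Perturbation.* By (a), $\sqrt{1+h_{\theta''}}$ has bounded increments. Changing the instance from $\theta''$ to $\theta'$ changes its drift by at most $C|\theta'-\theta''|$, and changes the drift of $h_{\theta''}$ by at most $C|\theta'-\theta''|\langle x\rangle$. After shrinking $U$, both drift bounds and the bound on departure probabilities persist. For small $\delta$, the second drift fact applies to $W=\exp(\delta\sqrt{1+h_{\theta''}})$. This proves (b).

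Run a rule optimal for $\theta''$ on instance $\theta'$. Iterating (3) up to $\tau$ for both value functions gives

$$h_{\theta'}(x)-h_{\theta''}(x)\le(J_{\theta''}-J_{\theta'})E_x\tau+C|\theta'-\theta''|\langle x\rangle^2.$$

Setting $x=0$ and exchanging the instances bounds $|J_{\theta'}-J_{\theta''}|$. The same inequality then gives the rest of (c). With $\theta'=\theta''$, it also shows that all subsequential limits coincide. ∎

## Appendix B: Proof of Lemma 2

For a small constant $\delta\in(0,1]$, define

$$\chi(y)=\min\{1,T^{-1}e^{\delta\sqrt{1+y}}\},\qquad\psi(y)=\int_0^y(1-\chi(v))\,dv.$$

Then $0\le\psi\le\delta^{-2}\log^2T$, and $|\psi''(y)|\le\delta\chi(y)/(2\sqrt{1+y})$ almost everywhere.

In one slot from $x$, the value of $h$ moves by at most $C\langle x\rangle$. Over that range, $\sqrt{1+y}\ge c\langle x\rangle$ and $\chi$ changes by at most a constant factor. Write $\chi_x=\chi(h(x))$. Taylor's formula gives

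$$|x|-J+P_u(\psi\circ h)(x)-\psi(h(x))\ge(1-\chi_x)\Delta(x,u)+\chi_x\big(|x|-J-C\delta\langle x\rangle\big).$$

Choose $\delta$ with $C\delta\le1/2$. The last term is then negative only if $|x|\le2J+1$, and there it is at least $-C/T$. For large $T$, we have $\chi_x\le1/2$ whenever $|x|\le K$. Summing over $t<T$ proves the lemma. ∎

## Appendix C: Proof of Lemma 3

All servers of a link lie in one clique, so the problem splits into one problem per clique. By monotonicity, each link may be restricted to any one of its fastest servers.

We then use the $c\mu$ theorem [20]. It concerns queues with geometric service times and arrivals that do not depend on the decisions, of which one queue is served per slot. It states that every priority order by nonincreasing service rate minimizes the expected total backlog, discounted or not, for every horizon and initial state.

At a given state, any greedy schedule is the choice of such an order. It therefore attains the minimum in (2), and its gap is zero in the limit. For a fixed order, (4) gives $\mathrm{OPT}_\theta(T)=TJ_\theta-Eh_\theta(Q(T))$. Splitting according to the last empty slot and using Lemma 1 gives

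$$Eh_\theta(Q(T))\le E_0\sum_{t<\tau}h_\theta(Q(t))\le CE_0\tau^3\le C.$$ ∎

## Appendix D: Proof of Lemma 4

Let $U$ be the neighborhood of $\theta$ from Lemma 1, and let $\tau_p$ be the length of cycle $p$. Then $Z(p)\le C\tau_p^2$.

Consider a stage that starts at age $n$. By Hoeffding's inequality, its estimate falls outside $U$ with probability at most $Ce^{-cn}$. The backlog after sampling is at most $M(N+1)n$. If the estimate is in $U$, Lemma 1(b) shows that the network fails to empty in the next $n^2$ slots with probability at most $Ce^{Cn-cn^2}$.

So, whatever the past, the stage fails to end the cycle with probability at most $Ce^{-cn}$. It finishes by age $(N+2)n^2$. Given any history that leads to a time-out, the conditional mean of $\tau_p^2$ is therefore at most

$$Cp^4+\sum_nCn^8e^{-cn}\le Cp^4.$$

In particular, all cycles are finite. The samples of step 1 are taken at stopping times, so the samples of each rate are independent Bernoulli variables. Thus $E|\hat\theta_p-\theta|\le Cp^{-1/2}$, and the probability of any fixed error decays exponentially in $p$.

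Let $\mathcal E_p$ be the event that $\hat\theta_p\notin U$ or that cycle $p$ times out. Lemma 1(b) gives $P(\mathcal E_p)\le Ce^{-cp}$, and so $E[Z(p);\mathcal E_p]\le Cp^4e^{-cp}$. Outside $\mathcal E_p$, the cycle is a full excursion of the rule $\phi[\hat\theta_p]$, driven by variables independent of $\hat\theta_p$.

For $\theta'\in U$, the rule $\phi[\theta']$ has zero gap under $\theta'$. Lemma 1(c) gives

$$\Delta_\theta(x,\phi[\theta'](x))\le C|\theta'-\theta|\langle x\rangle^2.$$

Only finitely many values of $\Delta_\theta$ occur on $\{|x|\le k\}$. The left side therefore vanishes there once $|\theta'-\theta|<\rho_k$, for some $\rho_k>0$. By Lemma 1(b), an excursion satisfies $E\sum_{t<\tau}\langle Q(t)\rangle^2\mathbf 1\{|Q(t)|>k\}\le Ce^{-ck}$. Consequently,

$$E[Z(p);\mathcal E_p^c]\le Ce^{-ck}p^{-1/2}+C\,P(|\hat\theta_p-\theta|\ge\rho_k).$$

Multiply by $\sqrt p$, let $p\to\infty$, and then let $k\to\infty$. This gives $EZ(p)=o(p^{-1/2})$.

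For a union of cliques, a sufficiently accurate estimate preserves every strict inequality between service rates. Its greedy schedules are then greedy for $\theta$ at every state, and they have zero gap by Lemma 3. Hence $EZ(p)\le Ce^{-cp}$. ∎

## Appendix E: Proof of Lemma 5

The increments of $z$ are bounded. When both queues are nonempty, their mean is $\kappa$ under $\mathsf S$ and $\kappa+\alpha_1^2/\epsilon_1+\alpha_2^2/\epsilon_2$ under $\mathsf F$. So there is $\delta_0>0$ such that, for each $\delta\in(0,\delta_0]$ and both actions,

$$P_ue^{-\delta z}\le(1-c)e^{-\delta z}\qquad\text{if }x_1,x_2\ge1.\tag{7}$$

Constants may depend on $\delta$ from here on.

Put $\gamma=\delta\alpha_2/\epsilon_2$ and $Y(x)=1-e^{-\gamma x_2}$. For $x_2\ge1$, Jensen's inequality gives $P_{\mathsf S}Y-Y\le-\gamma\epsilon_2e^{-\gamma x_2}$. Since $Y\le1$, we also have $P_{\mathsf F}Y-Y\le e^{-\gamma x_2}$. Note that

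$$e^{-\delta z(x)}=e^{-\gamma\eta}\,e^{-\gamma x_2}\,e^{\delta\alpha_1x_1/\epsilon_1}.$$

In particular, $P_{\mathsf S}e^{-\delta z}\le Ce^{-\gamma x_2}$ when $x_1=0$. Choose $B_1$ large and then $n_1$ large. The function $W=e^{-\delta z}+B_1Y$ then satisfies, for $x_2\ge1$,

$$P_{\mathsf S}W\le W-ce^{-\delta z},\qquad P_{\mathsf F}W\le W-ce^{-\delta z}\ \text{ if }x_1\ge n_1.\tag{8}$$

Choose $B$ so that $Bce^{-\delta y}\ge-y$ for all real $y$. On the strip $x_1<n_1$, the function $P_{\mathsf F}W$ is bounded, while $z\to\infty$ as $x_2\to\infty$. So for all large $n_2$,

$$B(P_{\mathsf F}W-W)\le z\quad\text{on}\quad\mathcal D\triangleq\{x_2\ge1\}\setminus\{x_1<n_1,\ x_2<n_2\}.\tag{9}$$

The complement of $\mathcal D$ consists of a finite set and the axis $x_2=0$, on which $W$ grows exponentially. Since $|w|\le C\langle x\rangle^2$,

$$|w|\le BW+C\quad\text{and}\quad\langle x\rangle^4\le CW\qquad\text{off }\mathcal D.\tag{10}$$

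Start from $x\in\mathcal D$, and let $\sigma\le\tau$ be the exit time from $\mathcal D$. If $\mathsf S$ is always used, then (5), (8) and (10) give $w(x)\le Ew(Q(\sigma))\le BW(x)+C$.

Under an optimal rule, put $\Sigma=\sum_{t<\sigma}z(Q(t))\mathbf 1\{u(t)=\mathsf F\}$. Then (5) gives $w(x)=E[\Sigma+w(Q(\sigma))]$. Inequalities (8) and (9), with Fatou's lemma, give $B\,EW(Q(\sigma))\le BW(x)+E\Sigma$. Together with (10), these imply $w(x)\ge-BW(x)-C$.

Since $W\le e^{-\delta z}+B_1$, the bound on $w$ follows. By (5),

$$|f-z|\le C(1+e^{-\delta z})\qquad\text{if }x_2\ge1,\tag{11}$$

which gives $K_0$. ∎

## Appendix F: Proof of Lemma 6

Write $f^+$ and $f^-$ for the positive and negative parts of $f$. Equation (3) can be written in two ways:

$$h=|x|-J+P_{\mathsf S}h-f^-=|x|-J+P_{\mathsf F}h-f^+.$$

If $x_1,x_2\ge2$, no service is wasted in the next two slots, so $P_{\mathsf F}P_{\mathsf S}h(x)=P_{\mathsf S}P_{\mathsf F}h(x)$. Apply $P_{\mathsf F}$ to the first expression and $P_{\mathsf S}$ to the second, and subtract. At such states,

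$$f=-\kappa-P_{\mathsf F}f^-+P_{\mathsf S}f^+\le-\kappa+P_{\mathsf S}f^+.\tag{12}$$

Suppose $z(x)=-K_1$ and $x_2=L$ is large. Then $x_1$ and $n=\lfloor\min(x_1,x_2)/2\rfloor$ are both of order $L$. Run $\mathsf S$ from $x$. Let $\nu$ be the first $t\ge1$ at which $f(Q(t))\le0$, or $z(Q(t))\ge0$, or $t=n$. Iterating (12) gives

$$f(x)\le E[f^+(Q(\nu))-\kappa\nu].$$

In the first case the bracket is at most $-\kappa$. In the second, $z(Q(\nu))\in[0,C]$, so (11) bounds $f^+(Q(\nu))$ by a constant independent of $K_1$. Since $\nu\ge K_1/C$ in this case, a large $K_1$ again makes the bracket at most $-\kappa$.

The remaining case requires $z(Q(n))<0$, which has probability at most $Ce^{-cL}$ by (7). There $f^+(Q(n))\le CL$. Hence $f(x)\le-\kappa+CLe^{-cL}<0$ for large $L$. ∎

## Appendix G: Proof of Lemma 7

By Lemma 1(c), for almost every $s$, the quantity $J_s$ and all values $h_s(y)$ are differentiable at $s$. Fix such an $s$ in the interior of $I$, and a rule $\phi$ optimal at $s$. A dot denotes the derivative in $s$. Let $x_2=L$ be large and $|z(x)|\le K_1$, so that $x_1$ is of order $L$.

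*Step 1: occupation bounds.* Use $W$, $\mathcal D$ and $\sigma$ from Appendix E with $\delta=\delta_0$. Enlarge $n_2$ so that $z\ge K_0$ whenever $x_1<n_1$ and $x_2\ge n_2$. By Lemma 5, $\phi$ uses $\mathsf F$ in $\mathcal D$ only where $z<K_0$, and hence only where the first coordinate is at least $n_1$. So (8) gives $P_\phi W\le W-ce^{-\delta z}$ throughout $\mathcal D$.

For the chain that follows $\phi$ from any state one step away from $x$, this and (10) give

$$E\sum_{t<\sigma}e^{-\delta z(Q(t))}\le C,\qquad E\langle Q(\sigma)\rangle^4\le C.\tag{13}$$

In particular, the expected number of uses of $\mathsf F$ before $\sigma$ is bounded.

*Step 2: differentiation.* The function $s'\mapsto\Delta_{s'}(y,\phi(y))$ is nonnegative and vanishes at $s$, so its derivative there is zero. By (5), on $\mathcal D$,

$$\dot w=\dot z\,\mathbf 1\{\phi=\mathsf F\}+\dot P_\phi w+P_\phi\dot w.\tag{14}$$

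Given $Q(t)=y$, the term $\dot P_\phi w(y)$ is the covariance of $w(Q(t+1))$ and $A_2(t)$, divided by $s(1-s)$. Its absolute value is at most $C\sqrt{v(y)}$, where $v(y)$ is the conditional variance of $w(Q(t+1))$.

Since $P_\phi w=w-z\mathbf 1\{\phi=\mathsf F\}$ on $\mathcal D$,

$$P_\phi w^2-w^2\ge v-2|wz|\mathbf 1\{\phi=\mathsf F\}\ge v-Ce^{-\delta z}.$$

The last inequality uses Lemma 5 with $\delta/2$, and the fact that $z<K_0$ where $\mathsf F$ is used. Summing and applying (13) gives $E\sum_{t<\sigma}v(Q(t))\le C$. Since $E\sigma\le CL$, the Cauchy–Schwarz inequality yields

$$E\sum_{t<\sigma}|\dot P_\phi w(Q(t))|\le C\sqrt L.$$

Also $|\dot w(y)|\le C\langle y\rangle^2$, so $E|\dot w(Q(\sigma))|\le C$.

Now differentiate $f=z+P_{\mathsf F}w-P_{\mathsf S}w$ at $x$. The terms $\dot P_uw(x)$ are bounded by Lemma 5. Iterating (14) up to $\sigma$ and using (6), we obtain

$$\dot f(x)=\frac{\alpha_2}{\epsilon_2^2}(\Gamma_{\mathsf F}-\Gamma_{\mathsf S})+O(\sqrt L),\qquad\Gamma_u\triangleq E\sum_{t<\sigma}Q_2(t)\mathbf 1\{u(t)=\mathsf F\}.\tag{15}$$

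In $\Gamma_u$ the chain starts at $x$, takes action $u$ first, and then follows $\phi$.

*Step 3: localization.* Let $m=\lceil\sqrt L\rceil$, and let $n_u$ count the uses of $\mathsf F$ in slots $0,\dots,m$. In these slots the chain stays in $\mathcal D$, both queues are nonempty, and $Q_2(t)=L+O(m)$. They contribute $L\,En_u+O(m)$ to $\Gamma_u$. Later slots with $Q_2(t)\le m$ contribute $O(m)$ by (13).

Suppose $\mathsf F$ is used at a time $t\in(m,\sigma)$ with $Q_2(t)>m$. Then $z(Q(t))<K_0$ forces $Q_1(t)\ge cm$. Both queues were therefore nonempty in the preceding $j=\lfloor c'm\rfloor$ slots, for a small constant $c'\in(0,1)$. By (7) and Markov's inequality, the probability of this event is at most

$$e^{\delta K_0}(1-c)^j\,E\big[e^{-\delta z(Q(t-j))};\,t-j<\sigma\big].$$

By (13), the probability that any such $t$ exists is at most $Ce^{-c\sqrt L}$. The whole sum in $\Gamma_u$ is at most $(L+\tau)\tau$, whose second moment is $O(L^4)$ by Lemma 1(b). These slots thus contribute $o(1)$, and (15) becomes

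$$\dot f(x)=\frac{\alpha_2}{\epsilon_2^2}\,L\,(En_{\mathsf F}-En_{\mathsf S})+O(\sqrt L).\tag{16}$$

*Step 4: coupling.* Give the two chains the same arrivals and the same two independent lists of i.i.d. service vectors, one list for each action. On its $k$th use of an action, a chain reads entry $k$ of that action's list. Each chain then has the correct law.

No service is wasted through slot $m$. Given the lists and arrivals, a chain's state is therefore determined by the time and by its number of uses of $\mathsf F$. The chain that starts with $\mathsf F$ leads in this count by one after the first slot. The lead changes by at most one per slot, and if it reaches zero the chains coincide from then on. Hence $n_{\mathsf F}\ge n_{\mathsf S}$ always.

Choose a constant integer $j_0$ with $-K_1+j_0\alpha_2/\epsilon_2\ge K_0+\delta^{-1}\log2$. Consider the event that, in each of the first $j_0$ slots, the arrival vector is $(0,1)$ and every entry read is $(0,0)$. On this event both chains follow the path $x+(0,t)$ and take the same actions after the first slot. The event thus prescribes a fixed, bounded set of variables, and it has probability at least $c$ by Assumption 1.

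At time $j_0$ the lead is still one. The chain that started with $\mathsf S$ has read further into the $\mathsf S$ list than the other, so its unread entries in that list are independent of the event. By (7) and the maximal inequality for nonnegative supermartingales, continuing with $\mathsf S$ keeps $z\ge K_0$ through slot $m$ with probability at least $1/2$. In that case $\phi$ makes no further use of $\mathsf F$ in this chain through slot $m$, and $n_{\mathsf F}\ge n_{\mathsf S}+1$.

Thus $En_{\mathsf F}-En_{\mathsf S}\ge c$, and (16) gives $\dot f(x)\ge cL$ for large $L$. ∎

## Appendix H: Proof of Lemma 8

Links with no arrivals stay empty and can be ignored. The value functions are increasing, so lowering the rate offered to a link cannot improve a schedule.

*Family A.* Give type $\mathsf F$ to the schedules that contain $v_2$. They act as $\{v_2\}$. All other schedules have type $\mathsf S$ and are dominated by $\{v_1,v_3\}$. So (2) is value iteration for the core system with $a=(1/4,1/4)$ and $\alpha=(1/2,1/4)$, and the claims follow.

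*Family C.* Let $\mathsf F$ put every link $\ell$ on channel $\ell$. Let $\mathsf S$ be the same schedule with the channels of links 1 and 2 exchanged. A schedule that gives channel 1 to link 1 is dominated by $\mathsf F$, and every other schedule is dominated by $\mathsf S$. This defines the types.

By induction, $V^\beta_n$ is a function of $(q_3,\dots,q_M)$ plus the value function of a core system. That system has $a=(\mu_{12},\mu_{21})$ and $\alpha=(\mu_{11}-\mu_{12},\,\mu_{21}-\mu_{22})$. The claims follow in the limit.

*Family B.* A schedule that contains $v_2$ acts as $\mathsf Z=\{v_2\}$ and has type $\mathsf S$. Every other schedule is dominated by $\mathsf O=\{v_1,v_3\}$ and has type $\mathsf F$. We first show, omitting $\beta$, that for all $n\ge1$,

$$P_{\mathsf Z}V_n(q)-P_{\mathsf O}V_n(q)\ge\tfrac12\qquad\text{if }q_3\ge1.\tag{17}$$

For $n=1$ the difference is at least $1-1/4=3/4$.

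Suppose (17) holds up to $n$. We claim that $V_n(y+\mathbf e_1)-V_n(y)\le15$ whenever $y_1\le1$. Let the system started at $y+\mathbf e_1$ copy an optimal controller started at $y$. By the induction hypothesis, that controller may be taken to use $\mathsf O$ after every arrival at link 3.

From slot 1 on, link 1 is then offered at least $A_3(t-1)D^{v_1}(t)$ units of service. These are independent $\mathrm{Bernoulli}(1/4)$ variables. In the larger system, queue 1 holds at most 3 packets at slot 1, and the systems have merged once it empties. The extra packet therefore stays for at most $1+3/(1/4-1/40)<15$ slots in expectation, which proves the claim.

Queue 3 is still nonempty after $\mathsf Z$. So (2) and the induction hypothesis give, for $q_3\ge1$,

$$P_{\mathsf Z}V_{n+1}-P_{\mathsf O}V_{n+1}\ge\tfrac34+\beta\,(P_{\mathsf Z}P_{\mathsf O}V_n-P_{\mathsf O}P_{\mathsf Z}V_n).$$

Compare the two orders, using the same arrivals and the same outcome for each server's single use. Putting $\mathsf O$ first leaves the final queue 3 unchanged and the final queue 2 no larger. It enlarges queue 1 only if $q_1=0$, a packet arrives there in the first slot, and $v_1$ succeeds. This has probability at most $1/80$, and it adds one packet to a queue of length at most 1. The right side is thus at least $3/4-15/80>1/2$, which proves (17).

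Inequality (17) passes to $h$, and gives (c) for schedules that contain $v_2$. A schedule that contains neither $v_2$ nor $v_3$ is worse than $\mathsf O$ by at least 1, by Lemma 1(a). This completes (c).

Finally, let $P_\ell$ be the transition operator of $(q_1,q_2)$ when $v_\ell$ alone is used, for $\ell=1,2$. Put $\bar V_n(x)=\frac12V_n(x,0)+\frac12V_n(x,1)$. Since $\mu_{v_3}=1$ and $\lambda_3=1/2$, (17) gives

$$V_{n+1}(x,1)=|x|+1+\beta P_1\bar V_n(x),\qquad V_{n+1}(x,0)=|x|+\beta\min\{P_1\bar V_n(x),P_2\bar V_n(x)\}.$$

Averaging shows that, up to an additive constant, $\bar V_n$ is the value function of the core system with $P_{\mathsf F}=P_1$ and $P_{\mathsf S}=(P_1+P_2)/2$. This system has $a=\alpha=(1/4,1/8)$ and satisfies Assumption 1. In the limit, $P_{\mathsf O}h(x,0)-P_{\mathsf Z}h(x,0)=2f(x)$. So at $(x,0)$ a schedule of type $\mathsf F$ has gap at least $2f^+(x)$, and one of type $\mathsf S$ has gap at least $2f^-(x)$. This proves (a) and (b). ∎
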